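# Group Testing Asymptotically Matches Huffman Coding for a Fixed Number of Individually Unlikely Defectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Huffman coding gives the best way to find one bad bottle of wine by tasting mixtures. Zhang, Sun and Chen observed that with two bad bottles, the Huffman tree may ask questions that no tasting can answer. We prove that the Huffman *length* nevertheless remains asymptotically attainable. Let the bad bottles follow any known distribution on $k$-element sets in which each bottle is bad with probability at most $\beta$. Then the optimal expected number of adaptive tastings, with zero error, exceeds the Huffman length by at most $C\beta^c$, where $C,c>0$ depend only on $k$. If the number of bad bottles is only known to be at most $k$, the bound increases by $\nu/2$. Here $\nu$ is the probability that the bad set is nonempty and properly contained in another possible bad set. This term is asymptotically sharp for every $\nu$. If each of $k$ known racks holds exactly one bad bottle, $\beta$ can be replaced by the largest probability of a single outcome. The upper bounds follow from a Kraft inequality for group tests.

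## 1 Introduction

The starting point is an exercise of Cover and Thomas [1].

**Example 1 (One bad bottle).** Exactly one of several bottles is bad, with known probabilities. Tasting a mixture reveals whether it contains bad wine. Every yes/no question about the bad bottle can be asked in this way, so the least expected number of tastings is the expected Huffman code length.

Zhang, Sun and Chen [2] asked what happens with more bad bottles. They gave an instance whose Huffman tree is infeasible, and turned to greedy algorithms. The constraint is severe: with $k$ bad bottles among $n$, there are $2^{\binom nk}$ questions but only $2^n$ tastings. However, an infeasible tree may still have feasible lengths.

**Example 2 (Two bad bottles).** Let the bad pair be $12$, $34$, $13$ or $24$, with probabilities $0.3,0.3,0.2,0.2$. The root of the Huffman tree separates $\{12,34\}$ from $\{13,24\}$, which no tasting does. Yet all four codewords have length two, and tasting bottle 1 and then bottle 2 identifies the pair.

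We show that the same thing happens approximately for every distribution with a fixed number of bad bottles, provided that no single bottle is likely to be bad. More generally, suppose that at most $k$ bottles are bad and that each bottle is bad with probability at most $\beta$. Then the optimum $L^*$ and the Huffman length $L_H$ satisfy

$$L_H\le L^*\le L_H+\frac{\nu}{2}+C\beta^c .$$

The quantity $\nu\in[0,1]$ measures containment between possible bad sets, and it is zero when the number of bad bottles is known. The constants depend on $k$, but not on the number of bottles, the entropy or the correlations. We make no attempt to optimize them, and our exponent $c$ is very small.

Section 2 gives the models and earlier work. Section 3 states the results, and Sections 4 and 5 construct the strategy. Section 6 shows that $\nu/2$ is sharp and that the restrictions on $\beta$ and $k$ are needed.

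## 2 Models

### 2.1 Generalized Model

In the model of [2], a random variable $X$ has a known distribution $p$ with finite support $\mathcal X$. We must determine $X$ with certainty, using adaptive yes/no questions from a prescribed decision set. Write $L^*$ for the least expected number of questions, $L_H$ for the expected Huffman length and $p_{\max}$ for the largest value of $p$. A strategy defines a prefix code, so $L^*\ge L_H$. Logarithms have base two.

The bound $H(X)+1$ for greedy binary separation in [2] assumes that every partition is available. Li and Fan [3] extend that algorithm to questions with more answers. Dagan, Filmus, Gabizon and Moran [4] call $L^*-L_H$ the *prolixity* and design decision sets that make it small. In our problems the decision set is imposed.

### 2.2 Bad Wine Problem

Let $V$ be a finite set of bottles. The bad set $X$ is a random subset of $V$ with $|X|\le k$. A *tasting* of $T\subseteq V$ is positive if $T\cap X\ne\emptyset$ and negative otherwise. This is adaptive group testing with an arbitrary prior.

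**Definition 1.** A set $e\in\mathcal X$ is *nested* if it is nonempty and is a proper subset of another member of $\mathcal X$. Put

$$\beta=\max_{v\in V}\Pr[v\in X],\qquad \nu=\Pr[X\text{ is nested}].$$

Li et al. [5] treat independent bottles. Nikpey, Sarkar and Saeedi Bidokhti [6] treat arbitrary priors and obtain $O(H(X)+k)$ tests in our setting. For the worst case with exactly $k$ bad bottles, Damaschke [7] (for $k=2$) and Triesch [8] prove the bound $\lceil\log|\mathcal X|\rceil+k-1$. Finding the bad bottles one at a time gives $H(X)+O(k)$ on average, as in Lemma 2 below. We know of no earlier bound for general priors whose excess over $L_H$ tends to zero with $\beta$, even for exactly two bad bottles.

### 2.3 Wine Rack Problem

In this special case, $V$ is divided into $k$ known *racks*, each holding exactly one bad bottle. Equivalently, $X=(X_1,\dots,X_k)$ is a random vector, and the questions are "is $X\in S_1\times\dots\times S_k$?".

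Questions about single coordinates achieve $H(X)+k$ [4]. For two racks with all pairs possible, Chang and Hwang [9] attain the worst-case counting bound by mixing the racks in a test. The idea of overlapping two searches, also used by Allemann [10], is one ingredient of our proof.

## 3 Tasting with Prescribed Lengths

### 3.1 Motivation

With unrestricted questions, lengths $\ell(e)$ are attainable exactly when they satisfy Kraft's inequality $\sum_e2^{-\ell(e)}\le1$. Example 2 suggests keeping the Huffman lengths and building a new tree for them. We therefore look for a version of Kraft's inequality that holds for tastings.

### 3.2 Definition

**Definition 2.** A *state* is a family of *candidates* $e\in\mathcal X$, each with an integer *budget* $b(e)$ of remaining tastings. The *weight* of $e$ is $2^{-b(e)}$. The *load* of a bottle is the total weight of the candidates containing it.

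A tasting splits a state into two states and doubles every weight. A procedure said to use $d$ tastings is charged $d$ even if it finishes earlier. To *inflate* a candidate by a power of two is to multiply its weight by that factor, temporarily withholding part of its budget.

**Definition 3.** A state is *solvable* if some strategy identifies every candidate within its budget, with the following exception. Some nested candidates may use one extra tasting, provided that their total probability is at most half that of all nested candidates of the state.

The states produced by a procedure partition the candidates. Hence, if they are all solvable, so is the original state.

### 3.3 Intuition

If the total weight is close to one, each tasting must divide it almost evenly. This is easy while all loads are small. It becomes difficult when the search closes in on one bad bottle, whose few remaining possibilities then carry large loads.

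We first reduce to a situation with racks. Before one rack runs out of possibilities, we arrange that one of two things holds for a second rack. Either its bad bottle is still very uncertain, and we use that rack to balance the remaining tastings of the first. Or its bad bottle predicts the first one almost perfectly, and we stop searching the first rack.

The predictions must eventually be verified, since no error is allowed. A separate verification would cost a constant number of tastings. We avoid this by finishing on a sunflower, where the same tastings both identify and verify the answer. Only supersets escape this verification, and they account for the term $\nu/2$.

### 3.4 Analysis

**Theorem 1.** For every $k\ge1$ there are $C,c>0$ with the following properties.

(a) Every bad wine problem with at most $k$ bad bottles satisfies $L^*\le L_H+\nu/2+C\beta^c$.

(b) Every wine rack problem with $k$ racks satisfies $L^*\le L_H+Cp_{\max}^c$.

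Gallager [11] proved that $L_H\le H(X)+p_{\max}+0.087$. With exactly $k$ bad bottles we have $\nu=0$ and $p_{\max}\le\beta$, which gives the following.

**Corollary 1.** Fix $k$ and suppose that exactly $k$ bottles are bad. As $\beta\to0$, uniformly over all priors,

$$L^*=L_H+o(1)\le H(X)+0.087+o(1).$$

Theorem 1 follows from a statement about each individual outcome, which is proved in Section 5.

**Theorem 2 (Kraft inequality for tastings).** For every $k\ge1$ there is $a\ge1$ with the following property. Suppose that at most $k$ bottles are bad. Let $0<\eta\le1/2$, and let the integers $\ell(e)$, $e\in\mathcal X$, satisfy $\sum_e2^{-\ell(e)}\le1-\eta$. Assume that either

(a) $\sum_{e\ni v}2^{-\ell(e)}\le\eta^a$ for every bottle $v$, or

(b) the problem has $k$ racks and $2^{-\ell(e)}\le\eta^a$ for every $e$.

Then the state with budgets $\ell$ is solvable. In particular, if no set is nested, one strategy identifies every $e$ within $\ell(e)$ tastings.

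*Proof of Theorem 1.* Assume $|\mathcal X|\ge2$, and let $\ell_H$ be the Huffman lengths. Put $\eta=\beta^{1/(a+1)}$ in case (a) and $\eta=p_{\max}^{1/(a+1)}$ in case (b). Lemma 2 below, applied to the budgets $\ell_H+2k$, gives $L^*\le L_H+2k$. This suffices when $\eta>1/8$, so assume $\eta\le1/8$.

Keep the length of the empty set, if it is present. For nonempty $e$, put

$$\ell(e)=\max\{\ell_H(e),\lceil\log(\eta/p(e))\rceil\}.$$

Then $2^{-\ell(e)}\le p(e)/\eta$, so the corresponding condition (a) or (b) of Theorem 2 holds. The length of $e$ increases only if $z=\eta2^{-\ell_H(e)}/p(e)>1$, and then it increases by $\lceil\log z\rceil\le2z$. The expected length therefore increases by at most $2\eta$.

Suppose that the Kraft sum still exceeds $1-\eta$. The empty set contributes at most $1/2$, so the nonempty sets contribute at least $3/8$. Each of them contributes at most $\eta$. Sort them by increasing $p(e)2^{\ell(e)}$, and take the shortest initial segment with Kraft sum at least $2\eta$. Its Kraft sum is at most $3\eta$, so its probability is at most $3\eta/(3/8)=8\eta$. Adding one to the lengths in this segment brings the total Kraft sum down to at most $1-\eta$.

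Theorem 2 now gives $L^*\le L_H+10\eta+\nu/2$. ∎

## 4 Basic Procedures

### 4.1 Searching in Order

The first two lemmas are standard. The second uses a greedy ordering of the kind found in [7, 8].

**Lemma 1.** Let $B_1,\dots,B_q$ be disjoint sets of bottles, called *bins*. Let $\iota(e)$ be the least $i$ with $e\cap B_i\ne\emptyset$, or $q$ if there is none. Let $d_1,\dots,d_q$ be a monotone sequence of nonnegative integer *depths* with $\sum_i2^{-d_i}\le1$. Then $\iota(X)$ can be found with $d_{\iota(X)}$ tastings.

*Proof.* If the depths are nondecreasing, consecutive intervals of lengths $2^{-d_i}$ starting at zero are dyadic. They define a binary search tree with these depths. The nonincreasing case is the mirror image. For $i<q$, tasting $B_1\cup\dots\cup B_i$ answers the comparison "is $\iota(X)\le i$?". ∎

**Lemma 2.** In a state of total weight at most $4^{-k}$, every candidate can be identified within its budget.

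*Proof.* We use induction on the size bound $k$. For $k=0$ there is at most one candidate, and its budget is nonnegative.

For $k\ge1$, first taste all bottles. This identifies the empty set within its budget, and leaves weight $W\le2\cdot4^{-k}$ on the positive side. Repeatedly choose a bottle $v_i$ of largest load $\lambda_i$ and remove the candidates containing it, until none remain. Then $\lambda_1\ge\lambda_2\ge\cdots$ and $\sum_i\lambda_i=W$.

Apply Lemma 1 with bins $\{v_i\}$ and depths $\lceil\log(W/\lambda_i)\rceil$. The $i$th resulting state has weight at most $2W\le4^{-(k-1)}$, and all its candidates contain $v_i$. Delete this bottle and apply induction. ∎

**Lemma 3.** Suppose that a state has total weight $W$ and loads at most $\lambda$, and that every nonempty candidate meets one of the disjoint sets $C_1,\dots,C_q$. Let $r$ be an integer with

$$U:=W+(q+1)2^{-r}\le1.$$

There is a procedure that identifies the empty set within its budget, and otherwise uses $r$ tastings to find the first $C_i$ met by $X$. In the latter case, the resulting state has weight at most $U+2^r\lambda$.

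*Proof.* List the bottles of $C_1,\dots,C_q$ in this order, and assign each nonempty candidate to its first listed bottle. Cut each $C_i$ into consecutive bins, closing a bin as soon as its assigned weight reaches $U2^{-r}$. Each bin receives weight at most $U2^{-r}+\lambda$.

Let $w_0$ be the weight of the empty set, or zero if it is absent. There are at most $q+2^r(W-w_0)/U$ bins. Give them depth $r$, and append an empty bin whose depth $d$ satisfies $2^{-d}=\max\{2^{-r},w_0\}$. The Kraft sum is at most

$$(q+1)2^{-r}+\frac{W-w_0}{U}+w_0\le\frac{(q+1)2^{-r}+W}{U}=1.$$

Apply Lemma 1. ∎

### 4.2 Asking an Unbalanced Question

**Definition 4.** A state is *$\delta$-fine*, where $\delta\le1$, if it has the following structure.

1. There are disjoint racks $V_1,\dots,V_j$, with $1\le j\le k$. Every candidate lies in their union and meets each of them.
2. Each candidate is labelled *main* or *stray*.
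3. Each main candidate $e$ has exactly one bottle $e_i$ in each rack $V_i$, and has weight at most $\delta$.
4. The strays have total weight at most $\delta$.

The next lemma learns any function of one coordinate with almost no increase in total weight, however unbalanced its values are. Its accounting is modelled on Berlekamp's volume argument [12].

**Lemma 4.** Let a $\delta$-fine state have total weight $W\le1$. Let $m\ge2$ be a power of two, and suppose that a function $f(e_i)$ takes at most $m$ values on the main candidates. Then $5\log m$ tastings lead to states that are $m^5\delta$-fine (provided $m^5\delta\le1$), in which $f(e_i)$ is constant on the main candidates, and whose weight is at most

$$W+\frac2m+2m^5\delta^{1/k}.$$

*Proof.* Until the last paragraph, we consider only main candidates and do not double their weights. Put $\lambda=\delta^{1/k}$.

Every nonempty family of main candidates has a bottle of positive load at most $\lambda$. Indeed, let $n$ be the largest number of bottles that the family uses in one rack. Some used bottle has load at most $1/n$, and every bottle has load at most $n^{k-1}\delta$. One of these two numbers is at most $\lambda$. Consequently, by adding bottles to a tasting, we can lower the weight of its negative side to zero in steps of at most $\lambda$.

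Let $N(z,D)$ be the number of binary words of length $D$ with at least $z$ zeros. Then $N(0,D)=2^D$, and for $z,D\ge1$,

$$N(z,D)=N(z-1,D-1)+N(z,D-1).$$

If $Z$ counts the zeros of a uniformly random word of length $5z$, then $\Pr[Z<z]\le3^z\,\mathbb E[3^{-Z}]=3^z(2/3)^{5z}\le2^{-z}$. Thus

$$N(z,5z)\ge(1-2^{-z})2^{5z}.\tag{1}$$

Put $u=W/N(\log m,5\log m)$. For $0\le z\le D$, say that the search is in *position* $(z,D)$ if $D$ tastings remain, at most $2^z$ values of $f$ remain, and the remaining weight is at most $uN(z,D)+\lambda$. We start in position $(\log m,5\log m)$.

Suppose that $z\ge1$, and put $\theta=uN(z-1,D-1)$. Divide the remaining values into two groups of at most $2^{z-1}$ values. Let $T$ consist of the bottles of $V_i$ whose values are in the lighter group.

- If the heavier group weighs at most $\theta+\lambda$, taste $T$. Both answers lead to position $(z-1,D-1)$. This case always applies when $z=D$.
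- Otherwise, enlarge $T$ until its negative side has weight in $(\theta,\theta+\lambda]$, and taste it. A negative answer leads to position $(z-1,D-1)$. By the recurrence, a positive answer leads to position $(z,D-1)$.

If $z=0<D$, start from $T=\emptyset$ and enlarge it just until its negative side weighs at most $u2^{D-1}+\lambda$. Both answers lead to position $(0,D-1)$.

We end in position $(0,0)$, where $f$ is constant and the weight is at most $u+\lambda$. Now include the strays and multiply all weights by $m^5$. By (1), the total is at most $W/(1-1/m)+m^5\lambda+m^5\delta$, which gives the stated bound. ∎

We refer to this procedure as *asking for $f(e_i)$ with parameter $m$*.

## 5 The Tasting Strategy

### 5.1 Basic Structure

Fix $\varepsilon=2^{-g}\le1/(30k^2)$, with $g$ an integer. We write $x\ll y$ to mean that $x=y^b$, where $b$ is an even integer chosen large enough in terms of $k$ alone. Parameters are chosen from the largest to the smallest. Such powers also absorb every constant that depends only on $k$.

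We will choose $\delta_k\ll\dots\ll\delta_1\ll\varepsilon$.

**Definition 5.** A state has *level* $s\ge1$ if it is $\delta_s$-fine, its total weight is at most $1-12ks\varepsilon$, and it has $s$ *active* racks whose bottles together distinguish all its main candidates.

We show by induction that states of every level $s\le k$ are solvable. We then reduce Theorem 2 to these states.

Both parts of the induction build an ordered list of bins. During such a construction, a candidate is *free* if it meets no bin built so far. A *free load* counts only free candidates.

### 5.2 Dealing with One Active Rack

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one *kernel* $K$. The sets $e\setminus K$ are its *petals*. We use the lemma of Erdős and Rado [13]: any family of more than $j!(n-1)^j$ distinct $j$-element sets contains a sunflower with $n$ members.

We also need a covering array, in the sense going back to [14]. For any set $J$ with $1\le|J|\le k$, there are functions

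$$\varphi_1,\dots,\varphi_F:\{0,1\}^g\to J$$

such that every assignment of values to at most $k$ distinct arguments agrees with one of them. Indeed, there are at most $(k2^g+1)^k$ assignments, and a random function agrees with each with probability at least $k^{-k}$. By the union bound, we can take $F=c_0g$ for an integer $c_0\ge k$ depending only on $k$. Put

$$r=5F+g,\qquad R=2^r,\qquad n=(1-2\varepsilon)R,\qquad \delta_1\ll1/R.$$

Then $n\ge2$ is an integer and $R\ge2\cdot4^k$.

**Lemma 5.** Consider a state satisfying items 1 and 2 of Definition 4, whose strays have total weight at most $\sqrt{\delta_1}$. Suppose that the main candidates form a sunflower with $n$ members, each of weight $1/R$ and with one bottle in each rack. If either all or none of the main candidates are nested, the state is solvable.

*Proof.* If only strays remain after at most $r+1$ tastings, their weight is at most $2R\sqrt{\delta_1}\le4^{-k}$, and Lemma 2 finishes the search.

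**All are nested.** Use $r-1$ tastings of unions of petals to leave at most two main candidates. For each remaining main candidate $e$, the more probable one first, taste $V\setminus e$. A negative answer proves $X=e$, because $X$ meets every rack. If all these answers are positive, only strays remain. Only the less probable member of a pair exceeds its budget, and it does so by one. This is the pairing used for codes that must end in a given answer [15, 16].

**None is nested.** Let $J$ be the set of racks that miss the kernel $K$. Each petal consists of one bottle from each rack in $J$.

Split a binary word of length $r$ into a *head* of length $5F$ and a *tail* of length $g$. Call the word admissible if its head has at least $F$ ones and its tail has a zero. By (1), there are at least $(1-2^{-F})(1-\varepsilon)R\ge n$ admissible words. Assign distinct admissible words to the petals.

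We make $r$ tastings, recording a positive answer as one. A petal is *alive* if its word begins with the answers so far. Let $h$ be one plus the number of positive answers so far, capped at $F$. The next tasting consists of:

- every bottle outside $K$ and the alive petals;
- from each alive petal whose next letter is one, its bottle in rack $\varphi_h(y)$, where $y$ is the tail of its word.

Each main candidate produces its own word. An unassigned answer word therefore leaves only strays.

Suppose that a candidate $e$ produces an assigned word $u$. Call the petals whose words have the same head as $u$ the *cluster*. One of the last $g$ answers is negative, so $e$ lies in the union of $K$ and the cluster. Since $e$ meets every rack, it contains $K$.

We claim that $e$ contains a whole petal. Otherwise, for each of the at most $k$ petals that $e$ meets, choose a rack in which $e$ omits that petal's bottle. These petals have distinct tails, so some $\varphi_h$ makes exactly these choices. The $h$th positive answer occurs within the head. In that tasting, the only bottles from $K$ or the cluster are those selected by $\varphi_h$. The set $e$ contains none of them, which contradicts the positive answer.

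Thus $e$ contains a main candidate. That candidate is not nested, so it equals $e$. Hence $u$ identifies a unique candidate, within its budget $r$. ∎

**Proposition 1.** Every state of level 1 is solvable.

*Proof.* Let $V_i$ be the active rack, so that the bottles $e_i$ of the main candidates are distinct. Inflate the strays by $\delta_1^{-1/2}$. Their total weight is then at most $2^{-t_0}:=\sqrt{\delta_1}$.

We build bins inside $V_i$ in rounds $t=t_0,t_0+1,\dots$. At the start of round $t$, every free main candidate has weight at most $2^{-t}$, and the free strays put load at most $2^{-t}$ on each bottle of $V_i$. All bins of round $t$ have depth $t-r$. They are built as follows.

1. While some $n$ free main candidates of weight $2^{-t}$ form a sunflower, with all or none of them nested, put their bottles $e_i$ into one bin.
2. For each remaining free main candidate of weight $2^{-t}$, make the bin $\{e_i\}$. By the sunflower lemma, there are at most $2k!R^k$ of these.
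3. While the free strays put load more than $2^{-t-1}$ on some bottle of $V_i$, make that bottle a singleton bin.

Weights are powers of two, so the invariant holds in the next round. Every candidate meets $V_i$, so eventually no candidate is free.

A bin of the first kind has Kraft term $R2^{-t}$, which is its main weight divided by $1-2\varepsilon$. The Kraft term of a bin of the third kind is at most $2R$ times the stray weight that it removes. The whole Kraft sum is therefore at most

$$\frac{1-12k\varepsilon}{1-2\varepsilon}+4k!R^{k+1}\sqrt{\delta_1}+2R\sqrt{\delta_1}\le1.$$

Apply Lemma 1. A singleton bin leaves weight at most $2/R\le4^{-k}$, so Lemma 2 applies. A bin of the first kind leaves its sunflower, with each member of weight $1/R$, and inflated stray weight at most $n/R\le1$. Undo the inflation and apply Lemma 5. ∎

### 5.3 Dealing with Several Active Racks

**Proposition 2.** For a suitable choice of $\delta_k\ll\dots\ll\delta_1$, every state of level $s\le k$ is solvable.

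*Proof.* Proposition 1 is the basic step. For $s\ge2$, choose

$$\delta=\delta_s\ll\gamma\ll\sigma\ll\tau\ll1/m\ll\delta_{s-1}.$$

We describe a procedure in which every branch either ends by Lemma 2 or reaches level $s-1$. With this choice of parameters, each use of Lemma 4 below adds at most $3\varepsilon$ to the total weight, and so does Step 2. There are at most $k+2$ uses of Lemma 4 on a branch. The total increase is thus at most $(3k+9)\varepsilon\le12k\varepsilon$, as Definition 5 requires. In particular, the weight stays below one.

**Step 1: removing heavy bottles.** Call a bottle of an active rack *heavy* if the main candidates initially put load more than $\gamma$ on it. For each active rack $V_i$, ask with parameter $1/\varepsilon$ whether $e_i$ is heavy. Together, these questions multiply weights by at most $\varepsilon^{-5k}$.

Suppose that some answer is yes. Then the corresponding $e_i$ has at most $1/\gamma$ possible values. Ask for it with parameter $1/\gamma$. It becomes constant on the main candidates, so $V_i$ can be made inactive. Since $\gamma^{-5}\varepsilon^{-5k}\delta\le\delta_{s-1}$, the state has level $s-1$.

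If all answers are no, the main candidates put load at most $\gamma\varepsilon^{-5k}$ on each active bottle, and we continue.

**Step 2: confining one bad bottle to a small bin.** Inflate the strays by $\delta^{-1/2}$. Their total weight becomes at most $\varepsilon^{-5k}\sqrt\delta\le\gamma$. Every active bottle now has load at most $2^{-t_0}:=2\gamma\varepsilon^{-5k}$. Let $W$ be the total weight, and put

$$U=W+\varepsilon\le1,\qquad M=4mk^3/\sigma^2.$$

We build bins in rounds $t=t_0,t_0+1,\dots$. During round $t$, every active bottle has free load at most $2^{-t}$, and each new bin has depth $t-\log m$.

Call an active bottle *large* if its free load exceeds $2^{-t-1}$. Call two active bottles, possibly equal, *partners* if the free candidates containing both weigh more than $\sigma2^{-t}$. These notions are updated after each bin. An active bottle has at most $k/\sigma$ partners, so it shares a partner with at most $(k/\sigma)^2$ bottles. A large bottle is its own partner.

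While there are at least $M$ large bottles, some active rack contains at least $M/k$ of them. Greedily choose $4m$ of these so that no two share a partner. In particular, no two are partners of each other. By inclusion and exclusion, the free candidates meeting the chosen bottles weigh at least

$$4m\,2^{-t-1}-8m^2\sigma2^{-t}\ge m2^{-t}.$$

List the chosen bottles, and take the shortest initial segment met by free weight at least $Um2^{-t}$. Make it a *regular bin*. It receives weight at most $(Um+1)2^{-t}$.

Once fewer than $M$ large bottles remain, make singleton bins of large bottles until none is left. This restores the invariant for round $t+1$. Every candidate meets an active rack, so eventually no candidate is free.

The Kraft term of a regular bin is at most its weight divided by $U$. The singleton bins contribute at most $\sum_{t\ge t_0}Mm2^{-t}\le\varepsilon$, because $\gamma\ll\sigma$. The Kraft sum is therefore at most $W/U+\varepsilon\le1$.

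Apply Lemma 1 and undo the inflation. A singleton bin leaves weight at most $1/m\le4^{-k}$, so Lemma 2 applies. A regular bin $A\subseteq V_i$ leaves weight at most $U+1/m$, so this step has added at most $\gamma+\varepsilon+1/m\le3\varepsilon$. In this case weights have been multiplied by $2^t/m$, and the state has the following properties.

- Every main candidate has $e_i\in A$, where $|A|\le4m$, and has weight at most $1/m$.
- The strays have total weight at most $\sqrt\delta$.
- For each active bottle $y$, there is at most one $x\in A$ such that the candidates containing both $x$ and $y$ weigh more than $\sigma/m$.

Let $f(y)$ be that bottle $x$, or an arbitrary element of $A$ if there is none.

**Step 3: predicting the bottle or finding it.** Choose another active rack $V_h$. Let $Y$ be the set of its bottles on which the main candidates put load more than $\tau$, so that $|Y|\le1/\tau$. The main candidates with

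$$e_h\in Y\quad\text{and}\quad e_i\ne f(e_h)\tag{2}$$

have total weight at most $|Y|\,|A|\,\sigma/m\le4\sigma/\tau$. The state is $(1/m)$-fine. Ask with parameter $1/\varepsilon$ whether $e_h\in Y$.

If the answer is yes, relabel the candidates satisfying (2) as strays. On the remaining main candidates, $e_h$ determines $e_i$, so $V_i$ can be made inactive. Each main weight is at most $\varepsilon^{-5}/m$, and the total stray weight is at most $\varepsilon^{-5}(\sqrt\delta+4\sigma/\tau)$. Both are at most $\delta_{s-1}$, so the state has level $s-1$.

If the answer is no, the state is $\varepsilon^{-5}\tau$-fine. Ask for $e_i$ with parameter $4m$, and make $V_i$ inactive. Since $\tau\ll1/m$, this adds at most $3\varepsilon$ to the weight, and $(4m)^5\varepsilon^{-5}\tau\le\delta_{s-1}$. Again the state has level $s-1$. ∎

### 5.4 Creating the Racks

*Proof of Theorem 2.* Let $\varepsilon$ be the largest power of $1/2$ with $15k^2\varepsilon\le\eta$. Since $\eta\le1/2$, both $\varepsilon$ and $\delta_k$ are bounded below by powers of $\eta$ whose exponents depend only on $k$.

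In case (b), choose $a$ so that $\eta^a\le\delta_k$. Make all candidates main and all racks active. The state has level $k$, so Proposition 2 applies.

In case (a), colour the bottles independently and uniformly with $Q=k^2/(\varepsilon\delta_k)$ colours. Call a candidate stray if two of its bottles have the same colour, and main otherwise. A given candidate is stray with probability at most $k^2/Q$. We can therefore fix a colouring with total stray weight at most $\varepsilon\delta_k$. Inflate the strays by $1/\delta_k$, which adds at most $\varepsilon$ to the total weight.

Let $d$ be the least integer with $2^d\ge(Q+1)/\varepsilon$. Choose $a$, depending only on $k$, so that

$$2^{dk}\eta^a/\delta_k\le\varepsilon.\tag{3}$$

We find the set of colours of $X$ by using Lemma 3 repeatedly, with $d$ tastings each time. First apply it to all colour classes in order. This identifies the empty set or finds the least colour $c_1$ of $X$. After finding $c_1<\dots<c_i$, apply it to the classes

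$$c_i+1,\ c_i+2,\ \dots,\ Q,\ c_1$$

in this order. Every candidate meets the last class. We either find the next colour or learn that there is none. We also stop when $k$ colours have been found, so there are at most $k$ applications.

Before each application, loads are at most $2^{d(k-1)}\eta^a/\delta_k$. By (3), each application adds at most $2\varepsilon$ to the total weight. The inflated weight thus never exceeds

$$1-\eta+(2k+1)\varepsilon\le1-12k^2\varepsilon.$$

Undo the inflation. The strays now weigh at most $\delta_k$ in total, and by (3) each main candidate weighs at most $\delta_k$. Take the $j\le k$ colour classes found as racks, all of them active. The state has level $j$, and Proposition 2 completes the proof. ∎

## 6 Sharpness

**Proposition 3.**

(a) For every $\nu_0\in[0,1]$, there is a sequence of priors with at most two bad bottles such that $\beta\to0$, $\nu\to\nu_0$ and $L^*-L_H\to\nu_0/2$.

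(b) There is a sequence of priors with exactly two bad bottles such that $p_{\max}\to0$ and $\liminf(L^*-L_H)\ge1/2$.

(c) For every $k$, there is a prior with exactly $k$ bad bottles such that $\beta\le2^{-\lfloor k/4\rfloor}$ and $L^*-L_H\ge k/4-\log(k+1)-1$.

Part (b) shows that $p_{\max}$ cannot replace $\beta$ when there are no racks. Part (c) shows that $\beta$ must be at least exponentially small in $k$ to guarantee a small gap.

*Proof.* (a) Let $N=2^t$, and let $\rho\in(0,1]$ be a multiple of $1/N$ that tends to $\nu_0$ as $t\to\infty$. Take $(1-\rho)N$ bottles of type A and $8\rho N$ bottles of type B. Let $p_0$ give probability $1/N$ to each A-singleton and $1/(8N)$ to each B-singleton. With probability $1-1/N$, draw $X$ from $p_0$. Otherwise, let $X$ be a uniformly random pair of B-bottles.

Then $\beta\le2/N$ and $\nu\to\nu_0$. The distribution $p_0$ is dyadic, with entropy $t+3\rho$. Splitting one leaf of its Huffman tree makes room for all the pairs at depth $O(t)$. Hence $L_H\le t+3\rho+o(1)$.

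In a tasting tree, two B-singletons $\{x\}$ and $\{y\}$ cannot be sibling leaves. If they were, $\{x,y\}$ would reach their parent and then the positive leaf.

Give the leaf of an A-singleton at depth $d$ the score $(t+3/2-d)/N$, and that of a B-singleton the score $(t+5-d)/(8N)$. Other leaves score zero. Every leaf at depth $d\le t+2$ scores at most $\frac32\,2^{-d}$.

Now consider an internal node at depth $t+2$. Below it, the only positive scores come from B-singletons at depths $t+3$ and $t+4$. A child of this node contributes $2/(8N)$ if it is such a leaf, and at most $1/(8N)$ otherwise. At most one child is such a leaf, so the total is at most $3/(8N)=\frac32\,2^{-(t+2)}$.

By Kraft's inequality for the tree cut at depth $t+2$, the sum of all scores is at most $3/2$. If $D$ is the expected depth under $p_0$, this says

$$(1-\rho)(t+3/2)+\rho(t+5)-D\le3/2,$$

so $D\ge t+3\rho+\rho/2$. Therefore $L^*-L_H\ge\nu_0/2-o(1)$. Theorem 1 gives the matching upper bound.

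(b) Take $\rho=1$ above, and add one new bottle $v_0$ to every singleton. Call the leaves of the sets $\{v_0,x\}$ *marked*. In a tasting tree, replace each node whose tasting contains $v_0$ by its positive subtree. Then move every marked leaf that lay below such a node down one level, giving it an unmarked sibling.

No marked leaf ends deeper than it began. Moreover, no two marked leaves are now siblings. Such leaves $\{v_0,x\}$ and $\{v_0,y\}$ would have been siblings originally, with no tasting of $v_0$ above them, and $\{x,y\}$ would have reached one of them. The score argument of (a) now gives $L^*-L_H\ge1/2-o(1)$.

(c) Take $2^{\lfloor k/4\rfloor}$ disjoint groups of $k+1$ bottles. Let $X$ be a uniformly random group with one uniformly random bottle removed. Then $\beta\le2^{-\lfloor k/4\rfloor}$ and $L_H\le k/4+\log(k+1)+1$. Even when the group is known, a tasting separates at most one of its $k+1$ candidates from the others. Hence $L^*\ge(1+2+\dots+k)/(k+1)=k/2$. ∎

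## 7 Future Work

- Proposition 3(c) requires $\beta\le2^{-\Omega(k)}$, while our proof needs a much smaller value. Is $\beta\le(\eta/k)^{O(k)}$ enough for a gap of at most $\eta$ when exactly $k$ bottles are bad?
- What is the best exponent $c$ in Theorem 1, already for two bad bottles?
- Our strategy uses the freedom in choosing a balanced tasting to prepare later steps. Can a simple rule in the style of greedy binary separation [2] achieve the same limit?

## 8 Conclusion

With several bad bottles, the Huffman tree may be infeasible, but its lengths can be realized after a small relaxation when $k$ is fixed and every bottle is unlikely to be bad. Under these assumptions, tasting is asymptotically as efficient as unrestricted questioning when exactly $k$ bottles are bad, for arbitrary correlations and with zero error. When at most $k$ are bad, the only remaining asymptotic cost comes from containment between possible bad sets, and its worst-case value is $\nu/2$ for every $k\ge2$.
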